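\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\eps}{\varepsilon}

\title{A solvable DERGM: sparse clustering without model degeneracy\\
on $2$-degenerate graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential random graph models (ERGMs) with a triangle term are the classical
description of clustering in networks. On large sparse graphs they fail, in that
the fitted model does not generate graphs resembling the data. Karwa, Petrovi\'c
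and Baji\'c proposed to repair them by restricting the support to graphs of
degeneracy at most $k$. Their theory does not decide whether the resulting models,
called DERGMs, can reproduce a network whose numbers of edges and triangles both
grow linearly in the number $n$ of nodes.

We answer this question for $k=2$ by solving the edge-triangle model. With the two
parameters shifted by $-\log n$ and $+\log n$, we express the exponential growth
rate of the normalizing constant as an explicit integral. For every pair of
observed densities in the interior of the feasible region, we deduce that the
shifted maximum likelihood estimate converges, that the fitted model concentrates
at the observed densities, and that nearly all of its triangles lie in small
clusters of low-degree nodes. For $k=2$ the exact likelihood is also computable in
polynomial time. For each fixed $k\ge3$, in contrast, some of the same densities
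are reproduced by no choice of parameters. Our method further gives, for all fixed
$k$ and $\lambda$, the exponential rate of the probability that the
Erd\H{o}s--R\'enyi graph $G(n,\lambda/n)$ has an empty $(k+1)$-core.
\end{abstract}

\section{Introduction}

Exponential family random graph models (ERGMs) describe a network through a few
counts. To describe clustering, the standard choice is to count edges and
triangles \citep{FS86}. On dense graphs this model has a variational theory
\citep{CD13}. Observed networks, however, tend to be sparse and clustered: on $n$
nodes, both counts are of order $n$. In that regime the model is degenerate. A
triangle weight large enough to produce clustering drives it towards the complete
graph \citep{St86,Jo99}, and a fitted model may match the observed counts only on
average \citep{Ha03,Sc11}.

Most remedies give up the triangle count. In practice it is replaced by
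geometrically weighted terms \citep{SPRH06}. Rigorous results on sparse models are
available for functions of the degrees \citep{Mu20}, for tempered functions of
subgraph counts when the average degree diverges \citep{CoD24}, and for the number
of nodes that lie in triangles \citep{CHH24}. One can also leave the exponential
family and superpose small random subgraphs \citep{BJR11}. \citet{KPB} instead
keep the statistics and restrict the support, using the following measure of
sparsity.

\begin{definition}[$k$-degenerate graphs, \citealp{LW70}]
To \emph{peel} a graph is to delete, one after another, nodes whose current degree
is at most $k$. The graph is \emph{$k$-degenerate} if it can be peeled completely.
Equivalently, its $(k+1)$-core, the largest subgraph with all degrees at least
$k+1$, is empty. We write $\G_{n,k}$ for the set of $k$-degenerate graphs on
$[n]=\{1,\dots,n\}$.
\end{definition}

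\paragraph{Examples.}
The $1$-degenerate graphs are the forests. A \emph{$2$-tree} is a graph grown from
a single edge by repeatedly joining a new node to both ends of an existing edge.
It is $2$-degenerate, and on $j$ nodes it has $2j-3$ edges and $j-2$ triangles. No
$2$-degenerate graph on $j\ge2$ nodes has more than $2j-3$ edges.

\begin{definition}[Edge-triangle DERGM, \citealp{KPB}]
Let $t(g)=(e(g),\triangle(g))$ count the edges and triangles of $g$. The
\emph{edge-triangle DERGM} gives each $g\in\G_{n,k}$ the probability
\[
\PP_\theta(G=g)=\frac{\exp\{\theta\cdot t(g)\}}{c_k(\theta)},\qquad
c_k(\theta)=\sum_{g\in\G_{n,k}}\exp\{\theta\cdot t(g)\}.
\]
The case $\theta_2=0$ is the \emph{edge DERGM}.
\end{definition}

\citet{KPB} show that $\log|\G_{n,k}|$ is of order $n\log n$ for fixed $k$. Under
a bound on the number of nearly modal graphs, they deduce that the model does not
put all of its mass on those graphs. A user of the model needs more, namely that
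graphs drawn from the fit have nearly the observed statistics. We say that the
model \emph{reproduces} $m\in\mathbb R^2$ if $t(G)/n\to m$ in probability for some
sequence of parameters.

Our main result is that the edge-triangle DERGM with $k=2$ reproduces every point
of
\[
\mathcal P=\{m\in\mathbb R^2:\ 0<2m_2<m_1<2\},
\]
which is the interior of its limiting marginal polytope, and that maximum
likelihood finds the required parameters. So a support restriction alone can
remove the degeneracy of the edge-triangle model, throughout the interior of the
polytope. The proof rests on an explicit formula for the growth rate of
$c_2(\theta)$.

\begin{remark}
Linearly many edges and triangles arise on the scale
\begin{equation}\label{eq:scale}
\theta(n,\eta)=(\eta_1-\log n,\ \eta_2+\log n),\qquad
\lambda=\ee^{\eta_1},\quad \tau=\ee^{2\eta_1+\eta_2},
\end{equation}
where $\eta\in\mathbb R^2$. Offsets of this kind are used for edges and
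reciprocated ties by \citet{KK15}. Theorem~\ref{thm:mle} shows that, for $k=2$,
the unconstrained maximum likelihood estimate falls on this scale by itself.
\end{remark}

\begin{remark}
The difficulty is that having no core is a global condition, and for large
parameters it is a very restrictive one. Earlier counts treat graphs with a
prescribed peeling order \citep{BKW10}, or the extremal situation in which nodes
are peeled with exactly $k$ edges each \citep{AK18,GP26}. We need all edge and
triangle densities. We show that the ratio of consecutive normalizing constants is
governed by the least number at which a local peeling recursion has a fixed point.
The proof uses three known ideas. The first is the branching recursion for cores
of \citet{PSW96}. The second is the cavity method of adding one node at a time, as
in \citet{ASS03}. The third is the observation of \citet{JT08} that small sets in
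a sparse random graph span near-forests, which are cheap to break up. This lets us
bound the number of peeling rounds, a truncation familiar from the physics
literature \citep{GS15}.
\end{remark}

The paper is organized as follows. Section~\ref{sec:nondeg} finds the growth rate
of the normalizing constant on the scale \eqref{eq:scale}, for the edge DERGM with
any fixed $k$ and for the edge-triangle DERGM with $k=2$, and proves that the
latter model is non-degenerate. Section~\ref{sec:mle} treats maximum likelihood
for $k=2$, including exact computation of the likelihood. Section~\ref{sec:k}
shows that for each fixed $k\ge3$ some points of $\mathcal P$ are not reproduced.
Section~\ref{sec:peel} contains the peeling argument on which
Section~\ref{sec:nondeg} relies; it can be read directly after
Section~\ref{sec:blocks}.

\section{Normalizing Constants and Non-degeneracy of DERGMs}\label{sec:nondeg}

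We first write the weight of a graph as a product over pieces called blocks, and
state the growth rate for blocks of bounded size in Proposition~\ref{prop:main}.
This gives the edge DERGM at once (Theorem~\ref{thm:edge}). We then remove the
size bound (Theorem~\ref{thm:psi}) and derive non-degeneracy from the resulting
formula (Theorem~\ref{thm:nondeg}).

\paragraph{Order notation.}
Limits are taken as $n\to\infty$ with the other parameters fixed, and inequalities
are asserted for large $n$. The letter $C$ denotes a positive constant that does
not depend on $n$ and may change from line to line. Likewise $\eps_L$ denotes a
quantity that does not depend on $n$ and tends to $0$ as $L\to\infty$. A Poisson
variable with mean $z$ is written $\Po(z)$.

\subsection{Blocks and their weights}\label{sec:blocks}

Consider the equivalence relation on the edges of a graph that is generated by
lying in a common triangle. Its classes, viewed as subgraphs, are the
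\emph{blocks}. An edge in no triangle is a block by itself. Deleting the edges of
one block leaves the other blocks unchanged.

Every block of a $2$-degenerate graph is a $2$-tree. To see this, start from one
edge of the block and repeatedly add a triangle that has both an edge already
present and a new edge. If the current subgraph is a $2$-tree on $j$ nodes, it has
$2j-3$ edges, so no further edge joins two of its nodes. The added triangle
therefore brings a new node, and the result is again a $2$-tree.

We use the following standard facts. A $2$-tree can be grown from any of its
edges. If it has at least three nodes, its minimum degree is $2$, and deleting a
node of degree $2$ leaves a $2$-tree. There are $\binom j2(2j-3)^{j-4}$ labeled
$2$-trees on $j$ nodes \citep{BP69}, so by symmetry $(2j-3)^{j-3}$ of them contain
a given edge.

We treat two settings together.
\begin{itemize}
\item[(T)] Here $k=2$, blocks are as above, and $K\ge3$ is an integer.
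\item[(E)] Here $k\ge1$, every single edge is regarded as a block, and $K=2$.
\end{itemize}
Given positive numbers $\omega_2,\omega_3,\dots$, a block $B$ with $j$ nodes has
weight $w(B)=\omega_jn^{1-j}$. The weight $w(g)$ of a graph is the product of the
weights of its blocks. Let $\HH_N$ consist of the graphs in $\G_{N,k}$ whose
blocks have at most $K$ nodes, and let $Z_N$ be their total weight. The weights
are held fixed as $N$ varies, so $Z_N$ is nondecreasing in $N$. Define
\begin{equation}\label{eq:AD}
A(a)=\sum_{j=2}^K\omega_j(2j-3)^{j-3}\frac{a^{j-2}}{(j-2)!},\qquad
D(a)=\sum_{j=2}^K\omega_j\binom j2(2j-3)^{j-4}\frac{a^{j-1}}{(j-1)!},
\end{equation}
\begin{equation}\label{eq:F}
F(s,a)=\log\frac sa+D(a)+\frac{aA(a)^2(s-a)}{1+aA(a)}\qquad(0<a\le s),
\end{equation}
\[
\kappa_k(y)=\max_{0\le z\le y}\ \frac{1-z/y}{\PP(\Po(z)<k)}\qquad(y>0).
\]

\begin{proposition}[Blocks of bounded size]\label{prop:main}
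Let $R(s)=\ee^{\omega_2s}/\kappa_k(\omega_2s)$ in setting \textup{(E)}, and let
$R(s)=\exp\min_{0<a\le s}F(s,a)$ in setting \textup{(T)}.
\begin{enumerate}
\item[(a)] For $1\le S\le2$ we have
$\frac1n\log Z_{\lfloor Sn\rfloor}\to\int_0^S\log R(s)\,ds$.
\item[(b)] For all $\delta,M>0$ there is an integer $q$ such that, for
$n\le N\le2n$, the graphs in $\HH_N$ in which some set of at most $n/q$ nodes
meets at least $\delta n$ blocks have total weight at most $\ee^{-Mn}$.
\end{enumerate}
\end{proposition}

The proof is given in Section~\ref{sec:peel}.

\subsection{The edge DERGM}

\begin{theorem}[Probability of an empty core]\label{thm:edge}
Fix $k\ge1$ and $\lambda>0$, and let
$I_k(\lambda)=\frac1\lambda\int_0^\lambda\log\kappa_k(y)\,dy$. Then
\[
\frac1n\log\PP\bigl(G(n,\lambda/n)\in\G_{n,k}\bigr)\to-I_k(\lambda),\qquad
\frac1n\log c_k\bigl(\log(\lambda/n),0\bigr)\to\frac\lambda2-I_k(\lambda).
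\]
\end{theorem}

We have $\kappa_k\ge1$, and $\kappa_k(y)=1$ exactly when
$y\le\lambda_k:=\inf_{z>0}z/\PP(\Po(z)\ge k)$. For $k\ge2$ this is the threshold
for the appearance of the $(k+1)$-core \citep{PSW96}. Thus the restriction leaves
the growth rate of the edge model unchanged if $\lambda\le\lambda_k$, and lowers
it otherwise. For $k=1$ and $\lambda>1$ the formula gives
$I_1(\lambda)=\frac\lambda2-\frac1{2\lambda}-\log\lambda$, the known rate for
being a forest \citep{BCS07}.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
The second limit is Proposition~\ref{prop:main}(a) in setting (E), with
$\omega_2=\lambda$ and $S=1$. A graph $g\in\G_{n,k}$ has at most $kn$ edges, so
its probability under $G(n,\lambda/n)$ is
$(\lambda/n)^{e(g)}\ee^{-\lambda n/2+O(1)}$. This gives the first limit.
\end{proof}

\subsection{The edge-triangle DERGM with $k=2$}

In the rest of this section $k=2$, and $\lambda,\tau$ are as in \eqref{eq:scale}.
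Let $a^*=1/(2\ee\tau)$. For $0\le a\le a^*$ let $\sigma\in[0,\frac12]$ solve
$\sigma\ee^{-2\sigma}=\tau a$, and let $F_\infty(s,a)$ be the expression
\eqref{eq:F} with
\begin{equation}\label{eq:closed}
A(a)=\lambda\ee^{\sigma},\qquad D(a)=\lambda a\,\ee^{\sigma}(1-\sigma/2).
\end{equation}

\begin{theorem}[Normalizing constant of the edge-triangle DERGM]\label{thm:psi}
For every $\eta\in\mathbb R^2$,
\[
\frac1n\log c_2(\theta(n,\eta))\ \longrightarrow\
\psi(\eta):=\int_0^1\ \min_{0<a\le\min(s,a^*)}F_\infty(s,a)\,ds .
\]
\end{theorem}

With $\omega_j=\lambda\tau^{j-2}$ we have
$w(g)=\exp\{\theta(n,\eta)\cdot t(g)\}$. Blocks may now be arbitrarily large, and
we deal with this by cutting them into pieces.

\begin{lemma}[Cutting large blocks]\label{lem:cut}
Let $L\ge2$ be an integer and $K=3L+1$. To each $g\in\G_{n,2}$ one can assign a
graph $g'\in\HH_N$, for some $N$ with $n\le N\le(1+2/L)n$, so that the following
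hold.
\begin{enumerate}
\item[(a)] Each block of $g$ with fewer than $2L$ triangles is a block of $g'$. If
the other blocks of $g$ contain $Y$ triangles in all, then the blocks of $g'$ with
at least $L$ triangles contain at least $Y/2$ triangles.
\item[(b)] For every isomorphism-invariant function $f\ge0$,
\[
\sum_{g\in\G_{n,2}}w(g)f(g')\le
\ee^{\eps_Ln}\max_{n\le N\le(1+2/L)n}\ \sum_{h\in\HH_N}w(h)f(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a block with at least $2L$ triangles and grow it from a root edge. This
arranges it as a rooted tree, in which each edge has some child triangles and each
triangle has two child edges. A \emph{branch} is a triangle together with its
descendants. Choose a lowest edge $xy$ with at least $L$ triangles below it. Each
branch at $xy$ has fewer than $2L$ triangles, so some of these branches together
contain at least $L$ and fewer than $3L$ triangles. Create new nodes $x',y'$ and
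an edge $x'y'$, and attach the chosen branches to $x'y'$ in place of $xy$. The
detached piece is a $2$-tree with at most $K$ nodes. Repeat on the remainder until
it has fewer than $L$ triangles. Doing so for all such blocks produces $g'$, after
$i\le\triangle(g)/L\le n/L$ cuts.

Sending each new node to its original is a homomorphism $g'\to g$ that is
injective on every neighborhood. A subgraph of $g'$ with all degrees at least $3$
would map onto such a subgraph of $g$, so $g'$ is $2$-degenerate. The triangles of
$g'$ correspond bijectively to those of $g$, and the blocks of $g'$ are the
pieces, the remainders and the uncut blocks. This proves (a), and shows that
$w(g')=(\lambda/n)^iw(g)$.

Record each cut as a pair of directed edges of $g'$, namely $x'y'$ and the edge
that $xy$ has become. Gluing along the $i$ recorded pairs recovers $g$ and the
homomorphism. The $(2i)!$ ways to label the new nodes by $n+1,\dots,n+2i$ give
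distinct pairs (graph, set of records). Indeed, each new node is adjacent to an
old node, and it is the only neighbor of that node with its image. A graph in
$\HH_{n+2i}$ has at most $8n$ directed edges, so it admits at most $(8n)^{2i}/i!$
sets of records. Hence the graphs with $i$ cuts contribute at most
\[
\frac{(8n)^{2i}(n/\lambda)^i}{i!\,(2i)!}\sum_{h\in\HH_{n+2i}}w(h)f(h)
\]
to the left side of (b). The prefactor is at most
$(Cn/i)^{3i}\le\ee^{\eps_Ln}$. Summing over $i\le n/L$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psi}]
Lagrange inversion gives
$\ee^{p\sigma}=\sum_{i\ge0}p(2i+p)^{i-1}(\tau a)^i/i!$ for $a\le a^*$. Comparing
coefficients, the sums \eqref{eq:AD} with $K=\infty$ are $\lambda\ee^\sigma$ and
$\lambda a(\ee^\sigma-\frac12\tau a\ee^{3\sigma})$, which agree with
\eqref{eq:closed}. Both sums diverge for $a>a^*$. So, as $K\to\infty$, the
continuous functions $F(s,\cdot)$ increase to $F_\infty(s,\cdot)$, which we set
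equal to $+\infty$ for $a>a^*$. Since $F(s,a)\ge\log(s/a)$, their minimizers stay
in a compact subset of $(0,s]$. Therefore $\min_aF(s,a)$ increases to
$\min_aF_\infty(s,a)$, a nonnegative bounded function of $s\in(0,2]$.

We have $c_2(\theta(n,\eta))\ge Z_n$ for each $K$. Proposition~\ref{prop:main}(a)
and monotone convergence give the lower bound. Lemma~\ref{lem:cut}(b) with $f=1$
gives
\[
\limsup_{n\to\infty}\frac1n\log c_2(\theta(n,\eta))
\le\eps_L+\int_0^{1+2/L}\min_aF_\infty(s,a)\,ds,
\]
and we let $L\to\infty$.
\end{proof}

\subsection{Non-degeneracy of the edge-triangle DERGM with $k=2$}

A first-order phase transition would appear as a corner of $\psi$. A limit of log
normalizing constants is convex, whereas a minimum of smooth functions can only
have concave corners. Theorem~\ref{thm:psi} therefore excludes corners altogether.

\begin{theorem}[Non-degeneracy]\label{thm:nondeg}
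The function $\psi$ is continuously differentiable and strictly convex, and
$\nabla\psi$ is a homeomorphism from $\mathbb R^2$ onto $\mathcal P$. Let
$\eta_n\to\eta$, and draw $G$ from the edge-triangle DERGM with $k=2$ and
parameter $\theta(n,\eta_n)$. For every $\delta>0$ there are $L_0,\gamma_0>0$ such
that, with probability at least $1-\ee^{-\gamma_0n}$ for large $n$,
\begin{enumerate}
\item[(i)] $|t(G)/n-\nabla\psi(\eta)|\le\delta$;
\item[(ii)] all but at most $\delta n$ edges lie in blocks that have at most $L_0$
nodes, each of degree at most $L_0$ in $G$.
\end{enumerate}
\end{theorem}

By (i), the model reproduces every point of $\mathcal P$. By (ii), it does so
without packing its triangles into a large cluster or around a hub. In particular,
its average local clustering coefficient stays bounded away from zero.

\begin{proof}[Proof of Theorem~\ref{thm:nondeg}]
Replacing $\eta_n$ by $\eta$ changes every probability by a factor $\ee^{o(n)}$,
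so we take $\eta_n=\eta$.

\emph{Step 1: the minimizers avoid $a^*$.}
Let $s\ge a^*$ and regard $F_\infty(s,a)$ as a function of $\sigma$. At
$\sigma=\frac12$ the derivative of $a$ vanishes, while $\ee^\sigma$ and
$\ee^\sigma(1-\sigma/2)$ have positive derivatives. So
$\partial_\sigma F_\infty>0$ there, and $a^*$ is not a minimizer. If minimizers
$a_j$ for values $s_j\to s$ tended to $a^*$, then $s\ge a^*$ and, by continuity,
$a^*$ would be a minimizer for $s$. Hence there is $\gamma>0$ such that all
minimizers, for all $s\in(0,2]$, satisfy $a\le\ee^{-\gamma}a^*$.

\emph{Step 2: differentiability and} (i).
Fix $s\le1$ and a minimizer $a$ at $\eta$. By Step 1, $a$ remains admissible at
$\eta\pm h$ for small $h$. Moreover, the second derivatives of $F_\infty(s,a)$
with respect to the parameter are bounded near $\eta$, uniformly in $s$. Using
this $a$ at $\eta\pm h$ and integrating over $s$ gives
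\[
\psi(\eta+h)+\psi(\eta-h)-2\psi(\eta)\le C|h|^2.
\]
As $\psi$ is convex, it has a unique subgradient at $\eta$. This holds for all
$\eta$, so $\psi$ is continuously differentiable. Now
\[
\tfrac1n\log\E\,\ee^{h\cdot t(G)}\to\psi(\eta+h)-\psi(\eta)
=h\cdot\nabla\psi(\eta)+o(|h|),
\]
and (i) follows from Markov's inequality, with $h$ a small positive or negative
multiple of a coordinate vector.

\emph{Step 3: proof of} (ii).
Let $Y$ count the triangles of $G$ in blocks with at least $2L$ triangles. In
Lemma~\ref{lem:cut}(b), let $f$ have a factor $\ee^\gamma$ for each triangle in a
block with at least $L$ triangles. This amounts to multiplying $\omega_j$ by
$\ee^{\gamma(j-2)}$ for $L+2\le j\le K$. For $a\le\ee^{-\gamma}a^*$, the modified
sums \eqref{eq:AD} exceed \eqref{eq:closed} by at most the tails of the convergent
series at $a^*$, hence by at most $\eps_L$. Step 1,
Proposition~\ref{prop:main}(a), Lemma~\ref{lem:cut} and Theorem~\ref{thm:psi}
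therefore give $\E\,\ee^{\gamma Y/2}\le\ee^{\eps_Ln+o(n)}$. Fix $L$ so large that
$\PP(Y>\delta n/6)$ is exponentially small. Outside this event, the blocks with at
least $2L$ triangles contain at most $3Y\le\delta n/2$ edges.

The other blocks have fewer than $4L$ edges each, and they survive the cutting.
Apply Proposition~\ref{prop:main}(b) with $\delta/(8L)$ in place of $\delta$ and
with $M$ large. Then apply Lemma~\ref{lem:cut}(b), with $f$ the indicator of the
exceptional graphs, and recall that $c_2\ge1$. Except with exponentially small
probability, every set of at most $n/q$ nodes of $G$ meets fewer than
$\delta n/(8L)$ of these smaller blocks. At most $n/q$ nodes have degree above
$4q$, and (ii) follows.

\emph{Step 4: strict convexity.}
By (ii) with $\delta=1/8$ and symmetry, with probability at least $1/2$ node $n$
lies in no block with more than $L_0$ nodes. The possible sets of blocks at node
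$n$ that obey this size bound have total weight $O(1)$. Deleting them shows that
node $n$ is isolated with probability bounded away from zero. Let $V$ be the set
of nodes whose component is a single node, an edge or a triangle. It follows that
$\PP(|V|\ge\eps n)\ge\eps$ for some $\eps>0$.

Condition on such a set $V$ and on the graph outside it. For any $a>0$, the
numbers $X_1,X_2,X_3$ of the three kinds of component are distributed as
independent Poisson variables with means $na$, $n\lambda a^2/2$ and
$n\lambda\tau a^3/6$, conditioned on $X_1+2X_2+3X_3=|V|$. Choose $a$ so that this
sum has unconditional mean $|V|$. All three means are then of order $n$. By the
local limit theorem the conditioning event has probability of order $n^{-1/2}$,
and each value of $X_1$ has probability $O(n^{-1/2})$. So the conditional law of
$(X_2,X_3)$ is at most $C$ times its unconditional law. For $h\ne0$ we have
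$h\cdot t(G)=h_1X_2+(3h_1+h_2)X_3+\mathrm{const}$. By the central limit theorem,
this variable has conditional probability at most $1/2$ of lying in any interval
of length $\eps'\sqrt n$, if $\eps'$ is small. Thus
$\liminf\frac1n\mathrm{Var}_\eta(h\cdot t(G))>0$ for every $\eta$. By (i) and
Fatou's lemma,
\[
h\cdot\bigl(\nabla\psi(\eta+h)-\nabla\psi(\eta)\bigr)
=\lim_{n\to\infty}\int_0^1\tfrac1n\mathrm{Var}_{\eta+xh}(h\cdot t(G))\,dx>0 .
\]

\emph{Step 5: the range of $\nabla\psi$.}
Summing over blocks gives $0\le2\triangle(g)\le e(g)\le2n$. The map $\nabla\psi$
is continuous and injective, hence open by invariance of domain. So it is a
homeomorphism onto a subset of $\mathcal P$. For the converse, consider three
families: the empty graph, the $2$-trees on $[n]$, and the graphs in which each
node $i\ge5$ chooses two earlier neighbors of the opposite parity. The last family
consists of at least $n^{2n}\ee^{-Cn}$ triangle-free graphs with $2n-8$ edges.
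These families show that
\[
\psi(\eta)\ge\max\{0,\ 2\eta_1+\eta_2,\ 2\eta_1\}-C,
\]
with $C$ independent of $\eta$. The corners of $\mathcal P$ are $(0,0)$, $(2,1)$
and $(2,0)$. Hence, for $m\in\mathcal P$, the function $m\cdot\eta-\psi(\eta)$
tends to $-\infty$ as $|\eta|\to\infty$. At its maximum, $\nabla\psi(\eta)=m$.
\end{proof}

\section{Maximum Likelihood Estimation for $k=2$}\label{sec:mle}

\subsection{Existence and consistency of the MLE}

The first part of the next result concerns arbitrary data. It does not assume that
the observed graph was generated by the model.

\begin{theorem}[The fitted model reproduces the data]\label{thm:mle}
Let $g_n\in\G_{n,2}$ satisfy $t(g_n)/n\to m\in\mathcal P$. For large $n$, the
maximum likelihood estimate in the edge-triangle DERGM with $k=2$ exists. Writing
it as $\theta(n,\hat\eta_n)$, we have $\hat\eta_n\to(\nabla\psi)^{-1}(m)$. A graph
drawn from the fitted model satisfies \textup{(i)} and \textup{(ii)} of
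Theorem~\ref{thm:nondeg}, with $m$ in place of $\nabla\psi(\eta)$, except with
exponentially small probability. If instead $g_n$ is drawn from the model with
parameter $\theta(n,\eta)$, then $\hat\eta_n\to\eta$ in probability.
\end{theorem}

\begin{proof}
Up to a term free of $\eta$, the log-likelihood divided by $n$ is
$\eta\cdot t(g_n)/n-\frac1n\log c_2(\theta(n,\eta))$. These concave functions
converge pointwise, hence locally uniformly, to $m\cdot\eta-\psi(\eta)$. The limit
has the unique maximizer $(\nabla\psi)^{-1}(m)$. On any circle around this point,
the log-likelihood is eventually smaller than at the center, so by concavity its
maximum is attained inside the circle. The remaining claims follow from
Theorem~\ref{thm:nondeg}.
\end{proof}

\subsection{Exact computation of the likelihood}

For $k=2$ the likelihood needs no Monte Carlo approximation. The following
identity adapts the inclusion--exclusion by which \citet{Ro73} counts acyclic
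digraphs. Put $x=\ee^{\theta_1}$ and $y=\ee^{\theta_2}-1$, and let $Q_{N,M}$ be
the sum of $x^M(1+y)^{\triangle(g)}$ over the graphs $g\in\G_{N,2}$ with $M$
edges.

\begin{proposition}\label{prop:exact}
As formal power series in $\xi$,
$\ \sum_{N,M\ge0}Q_{N,M}\frac{\xi^N}{N!}\exp\Pi_{N,M}(-\xi)=1$, where
\[
\Pi_{N,M}(\xi)=\Bigl(1+Nx+\tbinom N2x^2\Bigr)\xi
+\frac{(1+Nx)^2x\xi^2}{2(1-x\xi)}+\sum_{j\ge3}\frac{(x\xi)^j}{2j}
+y\Bigl(Mx^2\xi+\frac{Nx^3\xi^2}2+\frac{x^3\xi^3}6\Bigr).
\]
Consequently $c_2(\theta)$, as a polynomial in $x$ and $y$, can be computed in
time polynomial in $n$.
\end{proposition}

\begin{proof}
Consider pairs $(g,S)$ with $g\in\G_{n,2}$ and $S$ a set of nodes of degree at
most $2$, weighted by $(-1)^{|S|}x^{e(g)}(1+y)^{\triangle(g)}$. For $n\ge1$ the
total is zero, since $g$ has such a node. A pair is obtained by taking any
$2$-degenerate graph $g-S$, say with $N$ nodes and $M$ edges, and attaching the
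components of $g[S]$ independently. These components are single nodes with at most
two outside neighbors, longer paths with at most one outside neighbor at each end,
and cycles. Their exponential generating functions are the first three terms of
$\Pi_{N,M}$. A component creates a triangle exactly when it is a node joined to
both ends of an edge, an edge with both ends joined to the same node, or a
triangle. This gives the last term, and the exponential formula gives the
identity. Its coefficient of $\xi^nx^M$ expresses $Q_{n,M}$ through the $Q_{N,M'}$
with $N<n$. All the polynomials involved have degree $O(n)$ and coefficients of
polynomial length.
\end{proof}

\section{The Effect of $k$ on Model Behavior}\label{sec:k}

A $2$-degenerate network may also be fitted with a larger value of $k$. The next
result shows that the conclusion of Theorem~\ref{thm:mle} then fails for some
data.

\begin{theorem}[Degeneracy for $k\ge3$]\label{thm:k3}
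Fix $k\ge3$ and $m_1\in(0,2)$. For every sufficiently small $m_2>0$ there is
$\eps>0$ such that, for large $n$, the edge-triangle DERGM satisfies
\[
\sup_{\theta\in\mathbb R^2}
\PP_\theta\bigl(|t(G)/n-(m_1,m_2)|\le\eps\bigr)\le\ee^{-\eps n}.
\]
\end{theorem}

\begin{proof}
Let $M(p,j)$ be $n^{-p+j/(k-1)}$ times the number of graphs in $\G_{n,k}$ with $p$
edges and $j$ triangles, and let $Q(p)=(n/2)^p/p!\le\ee^{n/2}$. Assume
$m_1n/2\le p\le2n$. Constants below depend only on $k$ and $m_1$.

\emph{Lower bounds.}
A uniform graph with a given number of edges and average degree at most $5$ is
$3$-degenerate with probability tending to one, because $\lambda_3>5$
\citep{PSW96}. It is triangle-free with probability bounded away from zero. Hence
$M(p,0)\ge Q(p)/C$.

Next let $\ell=\lfloor m_1n/(4k)\rfloor\le n/6$. Join one hub to the nodes
$1,\dots,\ell$, and let each node $i$ with $2k<i\le\ell$ choose $k-1$ earlier
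neighbors of the opposite parity. This gives at least $n^{j_1}\ee^{-Cn}$ graphs
that are $k$-degenerate, each with $j_1=(k-1)(\ell-2k)$ triangles and $\ell+j_1$
edges. By the previous paragraph, the remaining edges can be placed on the other
nodes, without triangles, in at least $n^{p-\ell-j_1}\ee^{-Cn}$ ways. So
$M(p,j_1)\ge\ee^{-Cn}$.

\emph{Upper bound.}
Let $H$ be a connected $k$-degenerate graph with $i\le n/3$ triangles, in which
every edge lies in a triangle. It has $v\le3i$ nodes. Orient it acyclically with
out-degrees $d_x\le k$. Call an out-neighbor of $x$, and the arc leading to it,
\emph{primary} if no other out-neighbor of $x$ points to it. Let $x$ have
$\alpha_x$ primary out-neighbors, and let its out-neighborhood span $\beta_x$
edges. Then $\sum_x\beta_x=i$ and
\[
J_x:=d_x-\alpha_x-\frac{\beta_x}{k-1}\ge0 .
\]
Write $\alpha=\sum_x\alpha_x$ and $J=\sum_xJ_x=e(H)-\alpha-i/(k-1)$.

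Add the nodes in an order in which out-neighbors come first. By induction, the
primary arcs connect each component of the graph built so far. They therefore form
a connected spanning subgraph of $H$, with cycle rank $\alpha-v+1$. Suppose
$\beta_x>0$. Either $J_x\ge1/(k-1)$, or $J_x=0$. In the second case $x$ has
$k-1\ge2$ primary out-neighbors that all point to one node, so adding $x$ raises
the cycle rank. At least $i/k^2$ nodes have $\beta_x>0$. Hence
$\alpha-v+1+J\ge\gamma i$, where $\gamma=k^{-3}$.

To specify $H$, give its node set and list the primary out-neighbors of each node.
Then list each further out-neighbor by naming an entry earlier in the same list
that points to it, together with its rank among that entry's out-neighbors.
Acyclicity makes the decoding unique. So there are at most $\binom nvC^vv^\alpha$
graphs $H$ in $[n]$ with given $v$, $\alpha$ and $e(H)$. Their total value of
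$n^{-e(H)+i/(k-1)}$ is at most
\[
C^i(v/n)^{\alpha-v}n^{-J}\le nC^i(v/n)^{\alpha-v+1+J}\le nC^i(3i/n)^{\gamma i}.
\]
Summing over $v$, $\alpha$ and $e(H)$, the total $W_i$ over all $H$ with $i$
triangles satisfies $W_i\le nC_0^i(3i/n)^{\gamma i}$ for a constant $C_0$.

Let $j\le n/3$ be of order $n$, and put $\zeta=(n/3j)^\gamma/(2C_0)$. The
corresponding total over all sets of such graphs with $j$ triangles altogether is
at most
\[
\zeta^{-j}\exp\Bigl\{\sum_{i\le j}W_i\zeta^i\Bigr\}
\le\zeta^{-j}\exp\Bigl\{n\sum_{i\le j}2^{-i}(i/j)^{\gamma}\Bigr\}
=\zeta^{-j}\ee^{o(n)}.
\]
If these graphs use $p'\le3j$ edges, the edges outside triangles contribute a
factor of at most $Q(p-p')\le4^{3j}Q(p)$. Therefore
$M(p,j)\le Q(p)\,\ee^{o(n)}\bigl(C(j/n)^\gamma\bigr)^j$.

\emph{Conclusion.}
Suppose also that $b=j/j_1\le1$. The constant $c_k(\theta)$ is at least any
weighted geometric mean of the contributions of $t=(p,0)$ and $t=(p,j_1)$. So for
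every $\theta$,
\[
\PP_\theta\bigl(t(G)=(p,j)\bigr)\le\frac{M(p,j)}{M(p,0)^{1-b}M(p,j_1)^{b}}
\le\ee^{o(n)}\bigl(C(j/n)^\gamma\bigr)^j,
\]
where we used $bn\le Cj$. If $m_2$ is small and $m_2/2\le j/n\le2m_2$, this is at
most $\ee^{-j+o(n)}$. Summing over $O(n^2)$ pairs $(p,j)$ completes the proof.
\end{proof}

\section{Peeling Graphs in $\G_{N,k}$}\label{sec:peel}

This section proves Proposition~\ref{prop:main}, in both settings and with
$N\le2n$ throughout. The \emph{depth} of a $k$-degenerate graph is the number of
rounds needed to empty it, when each round deletes all nodes of degree at most
$k$. Depth does not increase on passing to a subgraph. For $1\le d\le\infty$, let
$\HH^d_N$ consist of the graphs in $\HH_N$ with depth at most $d$ and maximum
degree at most $\log n$, and let $Z^d_N$ be their total weight.
Section~\ref{sec:depth} shows that a finite bound on the depth costs little.
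Section~\ref{sec:cavity} bounds the growth of $Z_N^\infty$ from below, and that of
$Z_N^d$ from above, by the same quantity.

A \emph{possible block} is an edge on $[N]$ in setting (E), and a $2$-tree on at
most $K$ nodes of $[N]$ in setting (T). The possible blocks that contain a given
node have total weight $O(1)$.

\subsection{Reduction to bounded depth}\label{sec:depth}

A graph is determined by its set of blocks. So for any function $X\ge0$ on
possible blocks, any $q\ge1$ and any $m$, the graphs $g\in\HH_N$ whose blocks
satisfy $\sum_BX(B)\ge m$ have total weight at most
\begin{equation}\label{eq:chernoff}
q^{-m}\exp\Bigl\{\sum_{B\text{ possible}}w(B)\,q^{X(B)}\Bigr\}.
\end{equation}
In this subsection the constants $C$ do not depend on $q$ or $\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
Let $X(B)$ indicate that $B$ meets a given set of at most $n/q$ nodes. The sum in
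\eqref{eq:chernoff} is at most $Cn$. Summing over sets, the weight in question is
at most $2^N\ee^{Cn}q^{-\delta n}$, and we take $q$ large.
\end{proof}

\begin{lemma}\label{lem:depth}
For every $\eps>0$ there is a finite $d$ such that $Z_N\le\ee^{\eps n}Z^d_N$ for
$n\le N\le2n$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and an integer $q$. Given disjoint node sets $S_1,\dots,S_q$ of
size at most $\lceil N/q\rceil$, let $X(B)=\sum_i\max(|B\cap S_i|-1,0)$. Choose
the nodes of $B$ one at a time. At each step, at most $K\lceil N/q\rceil$ choices
raise $X$, and they raise it by one. Hence the sum in \eqref{eq:chernoff} is at
most $Cn$. There are at most $2^Nq^m$ families with $\sum_i|S_i|=m$. So, apart
from graphs of total weight at most $(N+1)2^N\ee^{Cn}q^{-\delta n}$, every
$g\in\HH_N$ satisfies
\begin{equation}\label{eq:sparse}
\sum_{B\text{ a block of }g}X(B)<\sum_i|S_i|+\delta n
\qquad\text{for all such families.}
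\end{equation}
Call $g$ \emph{good} if \eqref{eq:sparse} holds and every set of at most $n/q$
nodes meets fewer than $\delta n$ blocks. Fix $q$ so large that the other graphs
have total weight at most $1$.

Let $g$ be good. At most $n/q$ nodes have degree above $\Delta=4kq$. Delete the
blocks that meet them. Take an order in which $g$ can be peeled, and divide it
into consecutive intervals $V_1,\dots,V_q$ of size at most $\lceil N/q\rceil$.
Form a multigraph $\Gamma$ by drawing a path through $B\cap V_i$, for every
remaining block $B$ and every $i$. Its degrees are at most $2\Delta$.

Apply \eqref{eq:sparse} with $S_i$ the union of the components of $\Gamma$ in
$V_i$ that contain a cycle. It shows that, after removing fewer than $\delta n$
edges, each component of $\Gamma$ has at most one cycle. Removing at most
$(2\Delta+1)N/L$ further edges leaves components with at most $L$ nodes. To do so,
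break the cycle in each larger component, and then repeatedly cut off a subtree
with between $L/(2\Delta)$ and $L$ nodes. Choose the integer $L$, independent of
$n$, so that this removes at most $\delta n$ edges.

Now delete every block that gave rise to a removed edge of $\Gamma$. In the
resulting subgraph $g_0$ of $g$, each $V_i$ induces components with at most $L$
nodes. Once $V_1,\dots,V_{i-1}$ have been peeled, the first surviving node of each
such component has degree at most $k$. So $V_i$ disappears within $L$ more rounds,
and $g_0\in\HH_N^d$ for $d=qL$. At most $3\delta n$ blocks were deleted in all.
Therefore
\[
Z_N\le1+Z^d_N\sum_{j\le3\delta n}\frac{(Cn)^j}{j!},
\]
which is at most $\ee^{\eps n}Z_N^d$ if $\delta$ is small.
\end{proof}

\subsection{Adding one node}\label{sec:cavity}

Fix $s\in(0,2]$ and let
$\mathcal U=\{u\in\mathbb R^k:0\le u_0\le\dots\le u_{k-1}\le s\}$. For
$0\le i<k$ define
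\[
\Phi_i(u)=s\,\ee^{z_0}\sum_{j=0}^i\frac{z_1^j}{j!},\qquad
z_0=D(u_0)+A(u_0)(u_{k-1}-u_0),\qquad z_1=A(u_0)(s-u_{k-1}).
\]
Since $D'\ge A$ coefficientwise, $z_0$ and $z_0+z_1$ are nondecreasing in each
coordinate on $\mathcal U$. Writing
$\Phi_i=s\,\ee^{z_0+z_1}\PP(\Po(z_1)\le i)$, we see that $\Phi_i$ is nondecreasing
in $z_0$ when $z_0+z_1$ is fixed. It is also nondecreasing in $z_1$ when $z_0$ is
fixed. Hence $\Phi$ is monotone on $\mathcal U$ for the coordinatewise order.

We claim that
\begin{equation}\label{eq:fixed}
R(s)=\min\{\rho>0:\ \Phi(u)=\rho u\text{ for some }u\in\mathcal U\}.
\end{equation}
In setting (E) we have $z_0=\omega_2u_{k-1}$ and $z_1=\omega_2(s-u_{k-1})$. There
is one solution for each $z_1\in[0,\omega_2s)$, with
$\rho=\ee^{\omega_2s}\PP(\Po(z_1)<k)/(1-z_1/(\omega_2s))$. In setting (T) there is
one solution for each $a=u_0\in(0,s]$. Indeed, $u_1=a(1+z_1)$ forces
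$z_1=A(a)(s-a)/(1+aA(a))$, so that $a\le u_1\le s$ and
$\rho=s\,\ee^{z_0}/a=\exp F(s,a)$. This proves \eqref{eq:fixed}.

\begin{lemma}\label{lem:ratio}
We have $1\le Z^d_N/Z^d_{N-1}\le C$ for all $d$ and all $1\le N\le2n$. If
$N/n\to s$, then
\[
\liminf\frac{Z^\infty_N}{Z^\infty_{N-1}}\ge R(s),\qquad\text{and}\qquad
\limsup\frac{Z^d_N}{Z^d_{N-1}}\le R(s)\quad\text{for each fixed finite }d.
\]
\end{lemma}

\begin{proof}
For $g\in\HH^d_N$, let $g^-\in\HH^d_{N-1}$ be obtained by deleting node $N$ and
the edges of all blocks containing it. An \emph{attachment} is a set of possible
blocks containing $N$, weighted by the product of their weights. The attachments
have total weight at most $C$, and the empty one is always allowed. This gives the
first assertion.

\emph{Step 1: loads.}
In this proof, distance is measured so that distinct nodes of a common block are
at distance one. Balls of fixed radius then have $(\log n)^{O(1)}$ nodes. For a
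node $v$ and $r\ge0$, peel the graph for as long as possible, deleting only nodes
whose original distance from $v$ is between $1$ and $r$. The outcome does not
depend on the order of deletions. The final degree of $v$ is its \emph{load}
$\ell_r(v)$, which is nonincreasing in $r$. Put $\ell_{-1}(v)=\infty$ and
\[
u^r_i(g)=\tfrac1n\,\#\{v:\ell_r(v)\le i\}\qquad(r\ge-1,\ 0\le i<k).
\]
The sequence $U(g)=(u^r(g))_{r\ge-1}$ lies in the compact product of countably
many copies of $[0,2]^k$. For each $r$ we have $u^r(g)-u^r(g^-)=o(1)$ uniformly,
because only loads at bounded distance from $N$ can change.

\emph{Step 2: the load of the new node.}
Fix $r\ge-1$ and $h\in\HH^d_{N-1}$. Call an attachment \emph{spread} if it has at
most $(\log n)/K$ blocks, these blocks share no node except $N$, and their other
nodes have degree at most $\log n-K$ in $h$ and mutual distances above $2r+5$ in
$h$. Only $O(n/\log n)$ nodes of $h$ violate the degree condition, and balls are
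small. So the attachments that are not spread have total weight $o(1)$, uniformly
in $h$.

Adding a spread attachment to $h$ gives a graph $g$ of maximum degree at most
$\log n$, whose blocks are the old blocks and the attached ones. To find
$\ell_{r+1}(N)$ in $g$, first peel within distance $r$ in $h$ of each attachment
node $y\ne N$, keeping $y$. This leaves $y$ with $\ell_r(y)$ old edges, where the
load is computed in $h$. The balls involved are disjoint and non-adjacent, so it
remains only to peel each attached block separately. Say that a block
\emph{contributes} the number of edges that it then leaves at $N$. For $r=-1$
nothing may be deleted, in agreement with $\ell_{-1}=\infty$.

In setting (E), the edge $Ny$ contributes $0$ if $\ell_r(y)\le k-1$, and $1$
otherwise. In setting (T), as long as at least three nodes of a block survive, they
form a $2$-tree, so only nodes of load $0$ can be deleted. Since a $2$-tree can be
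reduced to any of its edges, there are three cases for the nodes other than $N$.
\begin{itemize}
\item All have load $0$. The block contributes $0$.
\item Exactly one has positive load, and it is adjacent to $N$. The block
contributes $0$ if this load is $1$, and it contributes $1$ if the load is larger.
\item Otherwise at least three nodes of the block survive, and it contributes at
least $2=k$.
\end{itemize}
These rules assign a contribution to every possible block containing $N$. By the
counts of $2$-trees, in both settings the blocks contributing $0$ and $1$ have
total weights $z_0+o(1)$ and $z_1+o(1)$, evaluated at $u=u^r(h)$. Each single
weight is $O(1/n)$. So, for $i<k$, the spread attachments with
$\ell_{r+1}(N)\le i$ have total weight $\Phi_i(u^r(h))/s+o(1)$.

Each of these attachments gives a $k$-degenerate graph. Indeed, after the above
peeling, $N$ has degree below $k$, and each attached block retains at most one
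other node. Deleting $N$ then leaves a subgraph of $h$. We conclude that,
uniformly in $h$,
\begin{equation}\label{eq:cavity}
\sum_{g\in\HH^d_N:\ g^-=h}w(g)\,\mathbf 1\{\ell_{r+1}(N)\le i\}
\le w(h)\Bigl(\frac{\Phi_i(u^r(h))}s+o(1)\Bigr),
\quad\text{with equality if }d=\infty .
\end{equation}

\emph{Step 3: passing to the limit.}
Let $\nu_n$ put mass $w(h)/Z^d_{N-1}$ at $U(h)$ for each $h\in\HH^d_{N-1}$. Let
$\mu_n$ put mass $w(g)/Z^d_{N-1}$ at $U(g)$ for each $g\in\HH^d_N$. Then $\nu_n$
is a probability measure, and the total mass of $\mu_n$ is the ratio to be
estimated. It suffices to consider a subsequence along which $\nu_n\to\nu$ and
$\mu_n\to\mu$ weakly.

For continuous $f\ge0$, Step 1 gives $f(U(g))=f(U(g^-))+o(1)$ uniformly. Hence
$\mu\le C\nu$, so $\mu$ has a density $\rho$ with respect to $\nu$, and the ratio
tends to $\int\rho\,d\nu$. Multiply \eqref{eq:cavity} by $f(U(h))$ and sum over
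$h$. On the left, replace $f(U(h))$ by $f(U(g))$. By symmetry of the labels, the
indicator can then be replaced by $\frac nNu_i^{r+1}(g)$. In the limit,
\[
\int f\,u^{r+1}_i\,d\mu\le\int f\,\Phi_i(u^r)\,d\nu,
\]
with equality if $d=\infty$. Thus, $\nu$-almost surely, $(u^r)$ is a nondecreasing
sequence in $\mathcal U$ with $u^{-1}=0$ and
\begin{equation}\label{eq:rec}
\rho\,u^{r+1}\le\Phi(u^r)\quad\text{for all }r\ge-1,
\qquad\text{with equality if }d=\infty .
\end{equation}

\emph{Step 4: the lower bound.}
If $d=\infty$, let $r\to\infty$ in \eqref{eq:rec}. The limit $u$ satisfies
$\Phi(u)=\rho u$, so $\rho\ge R(s)$ almost surely by \eqref{eq:fixed}.

\emph{Step 5: the upper bound.}
Let $d$ be finite. We first show that $u^{2d}_0=s$ holds $\mu$-almost everywhere.
By induction on the rounds, any node $y$ of a graph of depth at most $d$ can be
peeled using only deletions within distance $d-1$ of $y$. So the peeling that
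defines $\ell_{2d}(v)$ removes all nodes at distance $d+1$ from $v$, and cuts off
the ball of radius $d$. Suppose that the blocks meeting this ball have an acyclic
node-block incidence graph. Their union can then be peeled down to $v$, one leaf
block at a time, and so $\ell_{2d}(v)=0$. Otherwise, $v$ is within distance $d+1$
of an incidence cycle with at most $2d+2$ blocks.

If node $N$ lies on such a cycle, then two blocks of its attachment contain nodes
other than $N$ that coincide or are at bounded distance in $g^-$. For each $g^-$,
such attachments have total weight $(\log n)^{O(1)}/n$. By symmetry and the bound
on the size of balls,
\[
\sum_{g\in\HH^d_N}w(g)\,\#\{v:\ell_{2d}(v)>0\}\le(\log n)^{O(1)}Z^d_{N-1}.
\]
Hence $u_0^{2d}=s$ holds $\mu$-almost everywhere, that is, $\nu$-almost everywhere
on $\{\rho>0\}$.

By \eqref{eq:fixed}, choose $u^*\in\mathcal U$ with $\Phi(u^*)=R(s)u^*$. On the
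event $\rho>R(s)$, induction using \eqref{eq:rec} and the monotonicity of $\Phi$
gives $u^r\le(R(s)/\rho)\,u^*$ for all $r$. In particular $u_0^{2d}<s$ on this
event, so it is $\nu$-null. Thus $\int\rho\,d\nu\le R(s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
Since $Z_0^d=1$,
\[
\frac1n\log Z^d_{\lfloor Sn\rfloor}
=\int_0^{\lfloor Sn\rfloor/n}
\log\frac{Z^d_{\lceil sn\rceil}}{Z^d_{\lceil sn\rceil-1}}\,ds,
\]
and the integrand is bounded. Apply Lemma~\ref{lem:ratio} and Fatou's lemma. With
$d=\infty$ we obtain the lower bound, because $Z_N\ge Z_N^\infty$. With $d$ from
Lemma~\ref{lem:depth} we obtain the upper bound up to an arbitrary $\eps>0$.
\end{proof}

\section{Discussion}

Among fixed values $k\ge2$, the edge-triangle DERGM reproduces every interior
point of its limiting marginal polytope if and only if $k=2$. For that value the
model is sparse and clustered, its likelihood is computable exactly, and its
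maximum likelihood estimate is consistent on the scale \eqref{eq:scale}. The choice
of $k$ therefore matters even among values that admit the observed graph: raising
it from $2$ to $3$ can destroy a good fit.

Several questions remain open. We determine normalizing constants only up to a
factor $\ee^{o(n)}$, so we prove no central limit theorem for the statistics or
for the estimator. For $k\ge3$, Theorem~\ref{thm:k3} exhibits points that are not
reproduced but does not describe all of them. It would be useful to find a modified
triangle statistic that is non-degenerate for larger $k$. The argument of
Section~\ref{sec:cavity} would need a new ingredient there. When $k\ge3$, peeling
the new node can leave a new edge between two old nodes, and that edge may create a
core.

\end{document}
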